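\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The exact range of the chi-squared test for subspace dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nordhausen, Oja and Tyler test for the dimension $q$ of the signal in principal component analysis with the variance of the $p-q$ smallest eigenvalues of a scatter matrix, and prove a chi-squared limit for a fixed distribution. We determine when this approximation survives if the distribution changes with the sample size $n$. For the covariance matrix, Gaussian noise of variance $d$, a possibly non-Gaussian signal with variances $d_i$, any ratio $p/n$ and any $q=o(\min(n,p))$, it holds if and only if $(p/n)\sum_{i\le q}(d_i/d-1)^{-2}\to0$. This follows from one expansion that covers signals of all strengths. For normal data, an explicit correction restores the chi-squared law for every such $q$ as soon as the signals stay above the spectral threshold. For fixed $q$ the expansion extends to elliptical distributions and other scatter matrices.
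\end{abstract}

\section{Introduction}

Principal component analysis (PCA) splits a random vector $x\in\mathbb R^p$ into signal and noise according to the eigenvalues $d_1\ge\dots\ge d_p$ of a scatter matrix. The signal has dimension $k$ if
\[
H_{0k}:\quad d_1\ge\dots\ge d_k>d_{k+1}=\dots=d_p=d
\]
holds, and $q$ denotes the true dimension. Let $\bar d_k$ and $T_k$ be the mean and variance of the $p-k$ smallest eigenvalues of an estimate $\widehat S$ based on $n$ observations, and put
\begin{equation}\label{Q}
Q_k=\Big(\frac{n-1}{\sigma_1}-k\Big)\frac{(p-k)T_k}{2\bar d_k^2},\qquad
f_k=\frac{(p-k-1)(p-k+2)}2,\qquad G_k=\frac{Q_k-f_k}{p-k}.
\end{equation}
Here $\sigma_1$ is the efficiency constant of the estimate, equal to one for the covariance matrix with Gaussian noise. Theorem~1 of \citet{NOT} gives $Q_q\to_d\chi^2_{f_q}$ for a fixed elliptical distribution. Their first factor is $n/\sigma_1$, which makes no difference for fixed $p$.

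In this paper $p$, $q$ and the distribution may all depend on $n$. We say that \emph{the chi-squared approximation holds} for $Q_k$ if
\[
\sup_x|\mathbb P(Q_k\le x)-\mathbb P(\chi^2_{f_k}\le x)|\to0 .
\]
When $p-k\to\infty$, this is the same as $G_k\to_dN(0,1)$. The relevant quantities turn out to be
\begin{equation}\label{eta}
t_i=\sqrt{\frac n{\sigma_1p}}\Big(\frac{d_i}d-1\Big),\qquad
\varphi(t)=\begin{cases}2-t^2,&t\le1,\\ t^{-2},&t\ge1,\end{cases}\qquad
\eta=\sum_{i=1}^q\varphi(t_i).
\end{equation}
There are three main results.

(i) With Gaussian noise, any ratio $p/n$ and any $q=o(\min(n,p))$, the statistic $G_q$ is an asymptotically standard normal variable minus $(1+o_P(1))\eta/2$. The chi-squared approximation thus holds if and only if $\eta\to0$ (Theorem~\ref{main}).

(ii) For normal data with $\liminf t_q>1$, adding an explicit function of the sample eigenvalues to $Q_q$ restores the approximation in the same range of $p$ and $q$, even if $\eta$ is of order $q$ (Theorem~\ref{corr}).

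(iii) For fixed $q$, the same shift appears for elliptical distributions and general scatter matrices. This turns the limit law of \citet{NOT} into an equivalence and extends it to growing $p$ (Theorem~\ref{ell} and Corollary~\ref{ellcov}).

The closest earlier results are those of \citet{Schott} and \citet{Virta}, for normal data and fixed $q$. They obtain the approximation when $d_q/d\to\infty$, and for $p/n\to\infty$ Virta requires $d_q/d\gg(p/n)^2$. For fixed $q$ the exact condition is $d_q/d-1\gg(p/n)^{1/2}$. On the basis of simulations, Virta suggested that an additive correction might restore the limit outside his range. Theorem~\ref{main} proves this and identifies the correction. The comparison with a Schur complement, which we use throughout, is taken from these two papers. For fixed $p$, weak signals were studied by \citet{BV} for the Gaussian test, and the critical gap $n^{-1/2}$ is known there.

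If $q$ is fixed and $p/n$ has a limit in $(0,\infty)$, the shift for normal data can also be extracted from the limits of outlying eigenvalues \citep{BBP,BS} and from central limit theorems for spiked models \citep{WSY,LHBS}. See also \citet{OMH} for the power of sphericity tests and \citet{PLY} for corrected tests. We claim no novelty for that case. Our contribution is the treatment of arbitrary $p/n$, of growing $q$ with signals on arbitrary scales, and of non-normal models, together with the necessity of the condition. The correction in (ii) extends that of \citet{Lawley}. Its proof combines the conditioning idea of \citet{James} with a change of variables in the manner of \citet{Joh}. Related double sums of eigenvalues occur in the estimators of \citet{Mestre}.

Section~\ref{s2} describes the scatter matrices that we allow. Section~\ref{s3} treats Gaussian noise and Section~\ref{s4} elliptical distributions. The Appendix contains the proofs.

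Limits are taken as $n\to\infty$. The eigenvalues of a symmetric matrix are $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and order symbols for matrices refer to the operator norm. A prime denotes a transpose and a dot a derivative. We write $\mathcal W_p(\nu)$ for the Wishart law with $\nu$ degrees of freedom and scale $I_p$. A GOE matrix is symmetric with independent centered normal entries, of variance 1 off the diagonal and 2 on it. The semicircle law on $[-2,2]$ is $\rho$, and $C$ is a constant that may change from line to line.

\section{Scatter matrices}\label{s2}

A scatter estimate assigns to a data matrix $X\in\mathbb R^{n\times p}$ a positive definite matrix $S(X)$ with $S(XA'+1_nb')=AS(X)A'$ for all nonsingular $A$ and all $b$. Since $Q_k$ is scale invariant, we allow this identity to hold up to a positive factor. We also allow estimates computed about a known center. Let $Z$ be a random sample from a spherical distribution. When $p$ grows, asymptotic normality of $S(Z)$ is replaced by the following property, in which $\sigma_1$ may depend on $n$ but stays away from $0$ and $\infty$.

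\begin{definition}\label{reg}
$S(Z)$ is \emph{regular} with constant $\sigma_1$ if there are integers $n_1\ge p$ with $n_1\sigma_1/n\to1$ and, on an extension of the probability space, random scalars $\kappa>0$ and matrices $S^*$ such that $n_1S^*\sim\mathcal W_p(n_1)$ and $\|\kappa S(Z)-S^*\|=o_P(\sqrt{p/n})$.
\end{definition}

Case (i) below is the assumption of \citet{NOT}.

\begin{lemma}\label{examples}
$S(Z)$ is regular in each of the following cases.
\begin{itemize}
\item[(i)] $p$ is fixed and $\sqrt n(S(Z)-I_p)$ has a centered normal limit whose off-diagonal entries have variance $\sigma_1>0$.
\item[(ii)] $S$ is the covariance matrix, $\mathbb E\|z\|^2=p$, $\mathbb E\|z\|^8=O(p^4)$ and $p^2/n\to0$. Here $\sigma_1=\mathbb E\|z\|^4/(p(p+2))$.
\item[(iii)] $S$ is the shape matrix of \citet{Tyler} about the known center, $\mathbb P(z=0)=0$ and $p/n\to y\in(0,1)$. Here $\sigma_1=(p+2)/p$.
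\end{itemize}
\end{lemma}

\section{Testing for subspace dimension with Gaussian noise}\label{s3}

\subsection{The model and the test statistic}

Let the observations be independent copies of $x=O(x_1',x_2')'+b$, where $O$ is orthogonal, $x_2\sim N_{p-q}(0,dI)$ is independent of $x_1\in\mathbb R^q$, and $x_1$ has covariance matrix $D_1=\diag(d_1,\dots,d_q)$ with $d_1\ge\dots\ge d_q\ge d>0$. Equality $d_q=d$ is allowed. Factor models and noisy independent component models with isotropic Gaussian errors have this form.

We take $\widehat S$ to be the sample covariance matrix and $\sigma_1=1$. By invariance we may assume $O=I_p$ and partition $\widehat S$ according to $(x_1,x_2)$. Throughout this section,
\begin{equation}\label{ass}
p\to\infty,\qquad q=o(\min(n,p)),\qquad
\|D_1^{-1/2}\widehat S_{11}D_1^{-1/2}-I_q\|=o_P\big(\min(1,\sqrt{p/n})\big).
\end{equation}
Nothing is assumed about $p/n$ or the sizes of the $d_i$. If the standardized signal is uniformly sub-Gaussian, the norm in \eqref{ass} is $O_P(\sqrt{q/n})$ and the last condition is automatic. If its coordinates only have bounded fourth moments, the norm is $O_P(q/\sqrt n)$ and $q^2=o(\min(n,p))$ suffices.

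\subsection{Asymptotic tests for dimension}

Let $G^\circ$ be defined as $G_q$, but from the eigenvalues of $\widehat S_{22}-\widehat S_{21}\widehat S_{11}^{-1}\widehat S_{12}$ in place of the $p-q$ smallest eigenvalues of $\widehat S$.

\begin{lemma}\label{pivot}
Under \eqref{ass}, $G^\circ\to_dN(0,1)$ and
\[
G_q=G^\circ-\tfrac12(1+o_P(1))\,\eta+O_P\big(\sqrt{\eta/\min(n,p)}\big).
\]
\end{lemma}

\begin{theorem}\label{main}
Under \eqref{ass} and $H_{0q}$, the chi-squared approximation holds for $Q_q$ if and only if
\begin{equation}\label{iff}
\frac pn\sum_{i=1}^q\Big(\frac d{d_i-d}\Big)^2\to0 .
\end{equation}
If $\eta=O(1)$, then $G_q+\eta/2\to_dN(0,1)$. If $\eta\to\infty$, then $G_q/\eta\to_P-1/2$, and the rejection probability of the upper-tailed test tends to zero at every nominal level.
\end{theorem}

For example, Setting~4 of \citet{Virta} has $p=n^{3/2}$, $q=2$, $d=1$, $d_1=2n^2$ and $d_2=n^{1/4}$, so $\eta\to1$. His statistic is $2G_q+1+o(1)$. Its limit is therefore $N(0,4)$ rather than $N(1,4)$, which accounts for the displacement to the left in his histogram.

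To estimate $q$, we also need the behavior of $G_k$ for $k\ne q$.

\begin{theorem}\label{power}
Assume \eqref{ass} with $q$ and $k$ fixed. Put $t_i=0$ for $i>q$ and $\delta_k=\sum_{i>k}t_i^2-\sum_{i\le k}\varphi(t_i)$.
\begin{itemize}
\item[(i)] If $k<q$ and $t_{k+1}\to\infty$, then $\mathbb P(G_k\ge\epsilon\min(t_{k+1}^2,np))\to1$ for some $\epsilon>0$.
\item[(ii)] If $k<q$ and $t_{k+1}=O(1)$, or if $k\ge q$, then $G_k-\delta_k/2\to_dN(0,1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cons}
Assume \eqref{ass} with $q\ge1$ fixed, and let $\hat q=\min\{k:G_k\le c_n\}$. Constants $c_n$ with $\mathbb P(\hat q=q)\to1$ exist if and only if $t_q\to\infty$. In that case any $c_n\to\infty$ with $c_n=o(\min(t_q^2,np))$ will do.
\end{corollary}

\subsection{A corrected test for dimension}

Condition \eqref{iff} fails for signals of bounded variance ratio as soon as $pq$ is of order $n$. If $\eta$ is large, an estimate of $\eta$ with small relative error is not enough to repair the test, because the shift has to be removed up to $o_P(1)$. With $\hat d_j=\lambda_j(\widehat S)$, put
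\[
u_j=\frac{\hat d_j}{\sum_{l>q}\hat d_l}\quad(1\le j\le p),\qquad U=\sum_{j>q}u_j^2,\qquad
\hat\eta=\sum_{i\le q}\sum_{j>q}\frac{u_j(u_j-U)}{u_i-u_j}.
\]

\begin{theorem}\label{corr}
Let $x$ be normal, $p\to\infty$, $q=o(\min(n,p))$ and $\liminf t_q>1$. Then $G_q+\hat\eta/2\to_dN(0,1)$. Equivalently, the chi-squared approximation holds for $Q_q+(p-q)\hat\eta/2$.
\end{theorem}

For instance, let $p=n$, $q=\lfloor n/\log n\rfloor$ and $d_1=\dots=d_q=3d$. The uncorrected test then has limiting level zero, and the corrected test has the nominal level. The bound $t_q>1$ is the threshold at which $\hat d_q$ separates from the noise eigenvalues. For a fixed distribution, the leading term of $\hat\eta$ is $T_q\sum_{i\le q}(\hat d_i-\bar d_q)^{-2}$, which gives the eigenvalue-dependent term in Lawley's multiplier.

\section{Testing for subspace dimension under ellipticity}\label{s4}

\subsection{The model and the test statistic}

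Let $x=OD^{1/2}z+b$, where $z$ is spherical, $O$ is orthogonal and $D=\diag(d_1,\dots,d_p)$ satisfies $H_{0q}$. Now $q$ is fixed, $1\le q\le p-2$, while $p$ may be bounded or not. We use \eqref{Q} and \eqref{eta} with $\widehat S=S(X)$. The sphericity statistics computed from the unobserved sample $Z$ are denoted by $Q_0(Z)$ and $G_0(Z)$.

\subsection{Asymptotic tests for dimension}

\begin{theorem}\label{ell}
Let $S(Z)$ be regular.
\begin{itemize}
\item[(i)] If $p\to\infty$, then $G_q=G_0(Z)-\eta/2+o_P(1)$.
\item[(ii)] Suppose that $p$ is bounded, or that the chi-squared approximation holds for $Q_0(Z)$. Then it holds for $Q_q$ if and only if $\sqrt{n/p}\,(d_q/d-1)\to\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{ellcov}
In cases (i) and (ii) of Lemma~\ref{examples}, the chi-squared approximation holds for $Q_q$ if and only if $\sqrt{n/p}\,(d_q/d-1)\to\infty$. In case (ii) with $p\to\infty$, we have $G_q+\eta/2\to_dN(0,1)$ for all signal strengths.
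\end{corollary}

For Tyler's matrix, Theorem~\ref{ell}(i) applies with $p$ proportional to $n$ and without moment assumptions. The law of $G_0(Z)$ then depends only on $n$ and $p$, and can be simulated.

\section{Final remarks}

The single number $\eta$ describes how estimating the signal subspace affects the test. The shift that it produces is always negative, so in high dimension a failure of \eqref{iff} makes the upper-tailed test conservative.

Several cases are left open. We do not treat $q$ proportional to $\min(n,p)$ when $p\to\infty$. Theorem~\ref{corr} is proved for normal data only, and Section~\ref{s4} for fixed $q$ only. For Tyler's matrix in growing dimension we reduce the problem to the sphericity statistic, but do not derive the limit law of that statistic.

\section{Appendix}

\subsection{Auxiliary results}

Let $w_1>\dots>w_m$ be the nonzero eigenvalues of a $\mathcal W_r(\nu)$ matrix, where
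\[
m=\min(r,\nu)\to\infty,\qquad N=\max(r,\nu),\qquad \omega=\sqrt{mN}.
\]
Note that $m\le\omega\le N$. Put $\xi_j=(w_j-N-m)/\omega$. We use three known facts.

(F1) We have $\max_j|\xi_j|\le2+o_P(1)$. The $w_j$ have average $N+o_P(\omega)$ and empirical variance $\omega^2(1+o_P(1))$. The measure $\sum_j\omega^{-2}w_j\delta_{\xi_j}$ tends weakly to $\rho$ in probability.

The first claim follows from Theorem~II.13 of \citet{DS}. For the others, pass to a subsequence with $m/N\to y$. If $y>0$, use the Marchenko--Pastur law, whose density multiplied by $x$ is a semicircle density with mean $1+y$ and variance $y$. If $y=0$, use the semicircle law of \citet{BY}.

(F2) $\frac12\{\omega^2\sum w_j^2/(\sum w_j)^2-N-m-1\}\to_dN(0,1)$. This is due to \citet{LW} when $r/\nu$ has a limit in $(0,\infty)$, and to \citet[Theorem 3.7]{BD} for the limits $0$ and $\infty$. The general case follows by subsequences.

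(F3) For independent, isotropic and uniformly sub-Gaussian vectors $b_j\in\mathbb R^k$ and constants $a_j$,
\[
\mathbb E\Big\|\sum_ja_j(b_jb_j'-I_k)\Big\|\le C\Big\{\Big(k\sum_ja_j^2\Big)^{1/2}+k\max_j|a_j|\Big\}.
\]
This is Bernstein's inequality on a $1/4$-net of the sphere \citep[Sections 2.8 and 4.4]{Ver}.

The next lemma is deterministic. By the subsequence criterion it also holds with convergence in probability in the assumptions and conclusions. Its part (i) is the usual argument for outliers, as in \citet{BGN}. Put $\psi(t)=t+1/t$ for $t\ge1$ and $\psi(t)=2$ for $t\le1$, so that
\begin{equation}\label{psi}
\psi(t)^2=t^2+2+\varphi(t).
\end{equation}

\begin{lemma}\label{det}
Consider a sequence of symmetric matrices $K=\left(\begin{smallmatrix}V&Y\\Y'&W\end{smallmatrix}\right)$ with $V$ of size $q$ and $W$ of size $m\ge q$. Write $\lambda_j=\lambda_j(K)$ and $\tau_i=\lambda_i(V)$. Assume that $\tau_q\ge-1$ and
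\begin{itemize}
\item[(a)] $\|W\|\le2+o(1)$ and $\lambda_q(W)\to2$,
\item[(b)] $\|YW^jY'-(\int x^j\,d\rho)I_q\|\to0$ for each integer $j\ge0$.
\end{itemize}
Let $\Omega$ be the function $1/\max(t,1)$ applied to $V$. Then
\begin{itemize}
\item[(i)] $\max_{i\le q}|\lambda_i-\psi(\tau_i)|\to0$,
\item[(ii)] $\sum_{j\le m}|\lambda_{q+j}-\lambda_j(W)|=O(\tr\Omega)$,
\item[(iii)] $\sum_{j>q}\lambda_j^2=\tr W^2-2\tr(\Omega YWY')-(1+o(1))\sum_{i\le q}\varphi(\tau_i)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Let $M(z)=Y(z-W)^{-1}Y'$, $g(z)=\int(z-x)^{-1}d\rho(x)$ and $E=M-gI_q$.

For real $x>\lambda_1(W)$, the inertia of the Schur complement of $W-x$ in $K-x$ shows that
\begin{equation}\label{inertia}
\lambda_i>x\iff\lambda_i(V+M(x))>x,\qquad i\le q.
\end{equation}
Fix $\epsilon>0$. By (a), (b) and the Neumann series, $e=\sup_{x\ge2+\epsilon}\|E(x)\|\to0$. The function $x-g(x)$ increases from $(2,\infty)$ onto $(1,\infty)$ and has inverse $\psi$. So, for $x\ge2+\epsilon$,
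\[
\psi(\tau_i-e)>x\ \Longrightarrow\ \lambda_i>x\ \Longrightarrow\ \psi(\tau_i+e)>x .
\]
Interlacing gives $\lambda_i\ge\lambda_q(W)\to2$, and $\psi$ is 1-Lipschitz. This proves (i).

Let $f(x)=x$ or $f(x)=x^2$. Choose a smooth $F$ that equals $f$ on $[-5,5]$ and vanishes outside $[-6,6]$. Since $\|Y\|\to1$, eventually $\lambda_j\in[-4,3]$ for $j>q$, and hence
\begin{equation}\label{split}
\sum_{j>q}f(\lambda_j)-\tr f(W)=\tr F(K)-\tr F(W)-\sum_{i\le q}F(\lambda_i).
\end{equation}
The Helffer--Sj\"ostrand formula \citep[Section 2.2]{Davies} provides a compactly supported function $\phi$ on $\mathbb C$ with $|\phi(z)|\le Cv^8$, where $v=|\mathrm{Im}\,z|$, such that $F(x)=\int\phi(z)(z-x)^{-1}d^2z$ for real $x$.

Put $R=(z-V-M)^{-1}$ and $R_0=(z-V-g)^{-1}$, so that $R-R_0=RER_0$. The logarithmic derivative of $\det(z-K)=\det(z-W)\det(z-V-M)$ is
\begin{align}
\tr(z-K)^{-1}-\tr(z-W)^{-1}&=\tr R(I-\dot M)\label{res}\\
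&=(1-\dot g)\tr R_0-\tr R_0\dot E+\tr RER_0(I-\dot M).\notag
\end{align}
On the support of $\phi$ we have $\|R\|,\|R_0\|\le1/v$, $\|M\|,|g|\le C/v$ and $\|\dot M\|,|\dot g|\le C/v^2$. Moreover $\|\Omega^{-1}-V\|\le2$ and
\[
R+\Omega=R\,(z-M+\Omega^{-1}-V)\,\Omega,
\]
with the same identity for $R_0$ and $g$. Therefore
\[
\|R\|_F,\ \|R_0\|_F\le Cv^{-2}\|\Omega\|_F,\qquad \|R_0+\Omega\|_1\le Cv^{-3}\tr\Omega^2 ,
\]
and \eqref{res} equals
\[
(1-\dot g)\tr R_0+\tr\Omega\dot E+O\big(v^{-6}(\|E\|+\|\dot E\|)\tr\Omega^2\big).
\]
The factor $\|E\|+\|\dot E\|$ is at most $Cv^{-2}$. It tends to zero for each nonreal $z$, by (b) and polynomial approximation on $[-3,3]$. Integrating against $\phi$ and using dominated convergence, we get
\begin{equation}\label{trace}
\tr F(K)-\tr F(W)=\sum_{i\le q}\mathcal A(\tau_i)-\tr\Omega\Big\{Y\dot f(W)Y'-\Big(\int\dot f\,d\rho\Big)I_q\Big\}+o(\tr\Omega^2),
\end{equation}
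where $\mathcal A(t)=\int\phi\,(1-\dot g)(z-t-g)^{-1}d^2z$.

To evaluate $\mathcal A(t)$ for $t\ge-1$, take $q=1$ and let $K$ be tridiagonal, with diagonal $(t,0,\dots,0)$ and ones next to the diagonal. As its size grows, (a) and (b) hold, and $\tr F(K)-\tr F(W)\to\mathcal A(t)$ by \eqref{trace}. The difference $\tr f(K)-\tr f(W)$ equals $t$ for $f(x)=x$ and $t^2+2$ for $f(x)=x^2$. Only the largest eigenvalue can leave $[-5,5]$, and it tends to $\psi(t)$ by (i). With \eqref{psi} this gives
\[
\mathcal A(t)-F(\psi(t))=\begin{cases}t-\psi(t),&f(x)=x,\\-\varphi(t),&f(x)=x^2.\end{cases}
\]

Return to the general case. By (i),
\[
\sum_{i\le q}|F(\lambda_i)-F(\psi(\tau_i))|=o(\#\{i:\tau_i\le7\})=o(\tr\Omega^2).
\]
Also $\tr\Omega^2\le\sum\varphi(\tau_i)\le2\tr\Omega^2$. Inserting \eqref{trace} in \eqref{split} with $f(x)=x^2$ proves (iii). With $f(x)=x$ it gives $\sum_{j>q}\lambda_j-\tr W=O(\tr\Omega)$. This is (ii), because $\lambda_{q+j}\le\lambda_j(W)$ by interlacing. \qed

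\subsection{Proofs for Section~\ref{s2}}

\noindent{\bf Proof of Lemma~\ref{examples}.}
(i) Take $n_1=\lfloor n/\sigma_1\rfloor$. By orthogonal invariance, $\sqrt n(pS(Z)/\tr S(Z)-I)$ and $\sqrt n(pS^*/\tr S^*-I)$ both converge in law to $\sqrt{\sigma_1}$ times the traceless part of a GOE matrix. They can therefore be coupled with a difference $o_P(1)$. Put $\kappa=\tr S^*/\tr S(Z)$.

(ii) We argue along subsequences. For constant $p$, Lyapunov's central limit theorem and the proof of (i) apply. Let $p\to\infty$. Write $z_i=\sqrt{a_ip}\,v_i$, with $v_i$ uniform on the unit sphere and independent of $a_i$. Then $\mathbb Ea_i=1$ and $\mathbb Ea_i^4\le C$. With $\Gamma(a)=\sum_ia_i(pv_iv_i'-I)$ and divisor $n$,
\begin{equation}\label{cov}
S(Z)=\bar aI+\Gamma(a)/n-\bar z\bar z',\qquad\bar a=1+O_P(n^{-1/2}),\qquad\|\bar z\|^2=O_P(p/n).
\end{equation}

We first note that, for any $k\le n$, a centered $\mathcal W_p(k)$ matrix can be coupled with $\sqrt k$ times a GOE matrix up to $o_P(\sqrt{np})$. If $k=O(p)$, both are $O_P(p)$. If $k/p\to\infty$, then after division by $\sqrt{kp}$ both have limiting spectral law $\rho$ and norm at most $2+o_P(1)$, by (F1), Wigner's law and \citet[Theorem II.11]{DS}. Their ordered eigenvalues are thus uniformly close. Both laws are orthogonally invariant, so the matrices can be given the same eigenvectors.

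Fix $\epsilon>0$. Let $\tilde a_i$ be $a_i$ rounded down to a multiple of $\epsilon$ if $a_i\le1/\epsilon$, and zero otherwise. Then $\mathbb E(a_i-\tilde a_i)^2\le C\epsilon^2$. Take independent variables $\chi_i^2\sim\chi_p^2$, so that the $\chi_iv_i$ are standard normal, and put $b_i=a_i-\tilde a_i\chi_i^2/p$. We have $\mathbb Eb_i^2\le C(\epsilon^2+1/p)$ and $\mathbb E\max|b_i|\le Cn^{1/4}$. Since $pn^{1/4}=o(\sqrt{np})$, (F3) applied to $\Gamma(b)$ yields
\[
\mathbb E\Big\|\Gamma(a)-\sum_i\tilde a_i(\chi_i^2v_iv_i'-I)\Big\|\le(C\epsilon+o(1))\sqrt{np}.
\]
Given the $\tilde a_i$, the sum is a linear combination of a bounded number of independent centered Wishart matrices. It is therefore within $o_P(\sqrt{np})$ of $(\sum\tilde a_i^2)^{1/2}$ times a GOE matrix. Letting $\epsilon\to0$ slowly, we find that $S(Z)-I$ is within $o_P(\sqrt{p/n})$ of $\sqrt{\sigma_1/n}$ times a GOE matrix. The same coupling, with $n_1=\lfloor n/\sigma_1\rfloor$ degrees of freedom, now produces $S^*$.

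(iii) Tyler's matrix depends only on the directions of the $z_i$, so we may take them to be standard normal. \citet{ZCS} prove that, for $p/n\to y\in(0,1)$, a suitably scaled Tyler matrix then differs from $n^{-1}\sum z_iz_i'$ by a matrix whose operator norm tends to zero. Take $n_1=n$. \qed

\subsection{Proofs for Section~\ref{s3}}

We take $d=1$, $r=p-q$ and $\nu=n-1-q$, with $m,N,\omega$ as above. Let $l_j$ be the eigenvalues of $(n-1)\widehat S$ and $\ell=\sum_{j>q}l_j$. From \eqref{Q},
\begin{equation}\label{GU}
2G_q=\omega^2U-N-m-1+2/r,\qquad U=\ell^{-2}\sum_{j>q}l_j^2 .
\end{equation}
For $q=0$, Lemma~\ref{pivot} and Theorem~\ref{corr} reduce to (F2), so let $q\ge1$ in their proofs.

\medskip\noindent{\bf Proof of Lemma~\ref{pivot}.}
Remove the mean by an orthogonal transformation of the sample, and then apply a rotation of $\mathbb R^{n-1}$ that depends only on the signal. This gives
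\[
(n-1)\widehat S=X'X,\qquad X=\begin{pmatrix}A^{1/2}&B\\0&X_{22}\end{pmatrix},\qquad A=(n-1)\widehat S_{11}.
\]
Here $A$, $B\in\mathbb R^{q\times r}$ and $X_{22}\in\mathbb R^{\nu\times r}$ are independent, and the last two have independent standard normal entries. With probability tending to one $A$ is invertible, and the Schur complement is then $X_{22}'X_{22}\sim\mathcal W_r(\nu)$. Hence $G^\circ\to_dN(0,1)$ by (F2).

Write $X_{22}'X_{22}=O_2wO_2'$, where $w=\diag(w_1,\dots,w_m)$ and the $r\times m$ frame $O_2$ is uniform and independent of $w$. Put $c=\sum w_j^2/\sum w_j$. Then $l_j=c+\omega\lambda_j$ for $j\le q+m$, where the $\lambda_j$ are the eigenvalues of the matrix $K$ with blocks
\begin{equation}\label{blocks}
V=(A+BB'-cI)/\omega,\qquad Y=BO_2w^{1/2}/\omega,\qquad W=(w-cI)/\omega .
\end{equation}
This is seen by computing $XX'$. The remaining $l_j$ are zero.

We check the assumptions of Lemma~\ref{det}. By (F1), $c=N+m+o_P(\omega)$, $\|W\|\le2+o_P(1)$, and the weights $w_j/\omega^2$ are uniformly $O_P(1/m)$. Every interval $(2-\epsilon,2)$ has positive $\rho$-measure, so it contains a number of eigenvalues of $W$ of order $m$. As $q=o(m)$, (a) follows. The columns of $BO_2$ are standard normal and independent of each other and of $w$. So (b) follows from (F1) and (F3), the fluctuation being $O_P(\sqrt{q/m})$. Finally $BB'=rI+o_P(\omega)$ by (F3), and \eqref{ass} gives
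\begin{equation}\label{V}
V=\frac{A-(n-1)I}\omega+o_P(1),\qquad \tau_i=(1+o_P(1))t_i+o_P(1)
\end{equation}
uniformly in $i\le q$. Thus $\sum\varphi(\tau_i)=(1+o_P(1))\eta$ and $\tr\Omega^2=O_P(\eta)$.

The linear term in Lemma~\ref{det}(iii) is $\tr(\Omega YWY')=\tr(B'\Omega B\,J)$, where $J=O_2wWO_2'/\omega^2$. The choice of $c$ makes $J$ traceless, and $\|J\|_F^2=O_P(1/m)$. Given $(A,B,w)$, the matrix $\Omega$ is fixed and the law of $J$ is orthogonally invariant. The orthogonal group acts irreducibly on the $f_q$-dimensional space of traceless symmetric matrices, so the conditional second moment operator of $J$ is $\|J\|_F^2/f_q$ times the identity. The conditional second moment of the linear term is therefore at most
\[
\|B\|^4\tr\Omega^2\,\|J\|_F^2/f_q=O_P(\eta/m).
\]

Let $U^\circ=\sum w_j^2/(\sum w_j)^2=O_P(1/m)$ and $\Delta=\ell-\sum w_j$. Expanding $\ell^2$ gives the identity
\[
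\ell^2(U-U^\circ)=\omega^2\Big(\sum_{j>q}\lambda_j^2-\tr W^2\Big)-U^\circ\Delta^2 .
\]
By Lemma~\ref{det}(ii) and $(\tr\Omega)^2\le q\tr\Omega^2$, we have $\Delta^2=O_P(\omega^2q\eta)$. Since $\eta\le2q$, it follows that $\ell=\omega^2(1+o_P(1))$. Lemma~\ref{det}(iii) now gives
\[
2(G_q-G^\circ)=\omega^2(U-U^\circ)=-(1+o_P(1))\eta+O_P(\sqrt{\eta/m})+O_P(q\eta/m),
\]
and $q/m\to0$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{main}.}
The last two assertions are immediate from Lemma~\ref{pivot}. Applied along subsequences, they show that $G_q\to_dN(0,1)$ if and only if $\eta\to0$. Since $\varphi\ge1$ on $[0,1]$, this is equivalent to $\sum t_i^{-2}\to0$, which is \eqref{iff}. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{power}.}
For $k\ge q$, count $k-q$ noise coordinates as signals with $t_i=0$. The new entries of the matrix in \eqref{ass} are $O_P(n^{-1/2})$, so Lemma~\ref{pivot} applies.

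Let $h=q-k>0$. Let $\bar l_k$ and $\Sigma_k$ be the mean and the sum of squared deviations of $l_{k+1},\dots,l_{q+m}$. As in \eqref{GU},
\[
2G_k=\gamma_k-(m+h)-1+o(1),\qquad\gamma_k=\frac{N+h}{m+h}\,\frac{\Sigma_k}{\bar l_k^2},
\]
and likewise for $k=q$ with $h=0$. By (F1) and Lemma~\ref{det}(ii), $\bar l_q=N+o_P(\omega)$ and $\Sigma_q=m\omega^2(1+o_P(1))$, so $\gamma_q=m(1+o_P(1))$. Put $y=m/\omega\le1$. For $k<i\le q$, Lemma~\ref{det}(i) gives
\[
e_i:=(l_i-\bar l_q)/\omega=\psi(\tau_i)+y+o_P(1).
\]
We have $\Sigma_k=\Sigma_q+\omega^2\{\sum e_i^2-(\sum e_i)^2/(m+h)\}$ and $\bar l_k=\bar l_q+\omega\sum e_i/(m+h)$. Hence
\begin{equation}\label{rec}
\frac{\gamma_k}{\gamma_q}=\frac{1+h/N}{1+h/m}\cdot\frac{1+(1+o_P(1))\sum e_i^2/m}{\{1+(1+o_P(1))\sum e_i/\omega\}^2}.
\end{equation}
If $t_{k+1}=O(1)$, this gives $\gamma_k-\gamma_q=\sum\{(e_i-y)^2-1\}+o_P(1)$. With \eqref{psi} and \eqref{V},
\begin{equation}\label{step}
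2(G_k-G_q)=\sum_{k<i\le q}\{t_i^2+\varphi(t_i)\}+o_P(1),
\end{equation}
and (ii) follows from Lemma~\ref{pivot}. If $t_{k+1}\to\infty$, then $e=e_{k+1}=t_{k+1}(1+o_P(1))$. By \eqref{rec}, with probability tending to one,
\[
m(\gamma_k/\gamma_q-1)\ge\frac{e^2}{4(1+2he/\omega)^2}.
\]
Since $G_q=O_P(1)$ and $\omega^2/(np)\to1$, this proves (i). \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cons}.}
Sufficiency follows from Theorem~\ref{power}. Conversely, $\mathbb P(G_q\le c_n)\to1$ forces $c_n\to\infty$. If $t_q$ is bounded along a subsequence, then $G_{q-1}$ is tight there, and $\mathbb P(\hat q<q)\to1$ along it. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{corr}.}
Put $\tilde G=G_q+\hat\eta/2$. We construct a flow on the sample space whose log-likelihood ratio at time $s$ is $-s\tilde G-s^2/2+o_P(1)$. The notation of the proof of Lemma~\ref{pivot} is retained. By Lemma~\ref{det}(i) and interlacing, there is an $\epsilon>0$ such that, with probability tending to one,
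\begin{equation}\label{gap}
\lambda_q\ge2+2\epsilon,\qquad\lambda_{q+1}<2+\epsilon .
\end{equation}

\emph{Step 1: the exact density.}
Let $\Theta=(I-D_1^{-1})/2\succ0$. Choose an orthonormal eigenbasis of $X'X$ uniformly at random. Let $v_j\in\mathbb R^q$ consist of the first $q$ coordinates of the $j$th eigenvector, and put
\[
y_j=\Theta^{1/2}v_j,\qquad\Psi=\sum_{i\le q}y_iy_i'=\Theta-\sum_{j>q}y_jy_j',\qquad(y_1,\dots,y_q)=\Psi^{1/2}P,
\]
where $P$ is orthogonal.

Suppose first that the covariance matrix is the identity, with $\Theta$ kept as above. The eigenbasis is then Haar distributed and independent of the nonzero eigenvalues, whose density is proportional to $\prod l_j^{(N-m-1)/2}e^{-l_j/2}\prod_{i<j}(l_i-l_j)$. A $q\times(p-q)$ block $V_2$ of a Haar matrix has density proportional to $\det(I-V_2V_2')^{-1/2}$ on $\{V_2V_2'\prec I\}$ \citep[Chapter 7]{Eaton}. So $(y_j)_{j>q}$ has density proportional to $(\det\Psi)^{-1/2}$ on $\{\Psi\succ0\}$. By invariance, $P$ is Haar distributed and independent of these vectors.

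The true law has likelihood ratio proportional to $\exp\sum_jl_j\|y_j\|^2$ with respect to this one. With $\Lambda=P\diag(l_1,\dots,l_q)P'$ and $h_j=(\Lambda-l_jI)^{1/2}y_j$ for $j>q$,
\[
\sum_jl_j\|y_j\|^2=\tr\Theta\Lambda-\sum_{j>q}\|h_j\|^2 .
\]
Use the coordinates $\zeta=(l_1,\dots,l_q,\ell,P,(h_j)_{j>q})$ and $u=(u_{q+1},\dots,u_{q+m})$, where $u$ lies in the open ordered simplex. The substitution $y_j\mapsto h_j$ contributes the factor $\prod_{i\le q}(l_i-l_j)^{-1/2}$. The joint density is therefore a function of $\zeta$ times
\begin{equation}\label{dens}
\mu(u)\prod_{i\le q<j\le q+m}(l_i-\ell u_j)^{1/2}\,(\det\Psi)^{-1/2},\qquad
\mu(u)=\prod_ju_j^{(N-m-1)/2}\prod_{j<k}(u_j-u_k),
\end{equation}
on the set $\{l_{q+1}<l_q,\ \Psi\succ0\}$.

\emph{Step 2: two bounds.}
We claim that
\begin{equation}\label{two}
\|\Psi^{-1}\|=O_P(N/\omega),\qquad\sum_{q<j\le q+m}\|y_j\|^2=O_P(mq/\omega).
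\end{equation}
Let $x_0=2+\epsilon$, $l_0=c+\omega x_0$ and $V_0=V+M(x_0)-x_0I$. On \eqref{gap}, $V_0\succ0$ by \eqref{inertia}. The upper left block of the identity $X'X(X'X-l_0)^{-1}=X'(XX'-l_0)^{-1}X$ reads
\[
\sum_{j=1}^p\frac{l_j}{l_j-l_0}v_jv_j'=A^{1/2}(\omega V_0)^{-1}A^{1/2}.
\]
The matrices $A^{1/2}D_1^{-1}A^{1/2}$ and $D_1^{-1/2}AD_1^{-1/2}$ have the same eigenvalues. Hence \eqref{ass} and \eqref{V} give $2A^{1/2}\Theta A^{1/2}=\omega(V+o_P(1))$. As $x_0-g(x_0)>1$, we get $\omega V_0\preceq2A^{1/2}\Theta A^{1/2}$ with probability tending to one. Then
\[
\sum_{j=1}^p\frac{l_j}{l_j-l_0}y_jy_j'\succeq\tfrac12I .
\]
The coefficients are nonpositive for $j>q$ and at most $1+l_0/(\epsilon\omega)=O_P(N/\omega)$ for $j\le q$. This proves the first bound.

Given all the other variables, $h_j$ has density proportional to $e^{-\|h\|^2}(1-h'\Upsilon h)^{-1/2}$ on $\{h'\Upsilon h<1\}$, for some $\Upsilon\succ0$. In an eigenbasis of $\Upsilon$, each coordinate given the others has density proportional to $e^{-x^2}(b^2-x^2)^{-1/2}$ on some interval $(-b,b)$. Its second moment is bounded uniformly in $b$. This is clear for $b\le1$. For $b>1$, substitute $x=b\sin\theta$ and use $2|\theta|/\pi\le|\sin\theta|\le|\theta|$; the numerator and denominator are then both of order $1/b$. Thus $\mathbb E\|h_j\|^2\le Cq$. On \eqref{gap} we have $\|y_j\|^2\le\|h_j\|^2/(\epsilon\omega)$, which proves the second bound.

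\emph{Step 3: the flow.}
In this step $j$ and $k$ run from $q+1$ to $q+m$. Keep $\zeta$ fixed and let $\Phi_s$ be the flow of
\[
\dot u_j=u_j(u_j-U).
\]
It preserves the simplex, its faces and the hyperplanes $u_j=u_k$, so it is a group of diffeomorphisms of the open ordered simplex. Its divergence within the simplex is $2-(m+1)U$, and
\[
\frac d{ds}\log\mu=\frac{N-m-1}2(1-mU)+m-1-\frac{m(m-1)}2U .
\]
By \eqref{GU}, these two terms add up to $-G_q-U+1/r$. The logarithmic derivative of the product in \eqref{dens} is $-\hat\eta/2$. Let $\mathbb P_s$ be the law of $(\zeta,\Phi_{-s}u)$ and let $L_s$ be its likelihood ratio with respect to $\mathbb P_0$. If the path stays in the support of \eqref{dens}, Liouville's formula gives
\begin{equation}\label{LR}
\log L_s=-\int_0^s(\tilde G+U-1/r)(\Phi_tu)\,dt-\tfrac12\log\frac{\det\Psi(\Phi_su)}{\det\Psi(u)} .
\end{equation}

Fix $s$. The following estimates are uniform for $|t|\le|s|$. At time zero, $\max u_j=O_P(1/m)$ and $\max|u_j-u_k|=O_P(1/\omega)$. These orders persist, because the logarithmic derivatives of $u_j$ and $u_j-u_k$ are bounded by one in absolute value. Since $U$ is a weighted mean of the $u_j$, we have $|u_j-U|=O_P(1/\omega)$. So each $u_j$ changes by a factor $1+O_P(1/\omega)$, the quantities $u_j$ and $U$ move by $O_P(1/(m\omega))$, and $l_j$ moves by $O_P(\omega/m)$. This has three consequences.

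First, the derivative of $G_q$ along the flow is $\omega^2\sum u_j(u_j-U)^2$, and it changes by $o_P(1)$. At time zero it is $\omega^4/\ell^2$ times the variance of the measure $\sum u_j\delta_{\lambda_j}$. This measure has bounded support and tends to $\rho$, by (F1) and Lemma~\ref{det}(ii). Hence $G_q(\Phi_tu)=G_q+t+o_P(1)$.

Second, by \eqref{gap} each ratio $(u_j-U)/(u_i-u_j)$ with $i\le q$ is $O_P(1)$ and changes by $O_P(1/m)$, uniformly in $i$ and $j$. Hence $\hat\eta$ changes by $O_P(q/m)$.

Third, $y_j=(\Lambda-l_jI)^{-1/2}h_j$ moves by $O_P(1/m)\|y_j\|$, and the vectors belonging to zero eigenvalues do not move. By \eqref{two}, $\Psi$ changes by $O_P(q/\omega)$ in trace norm. It therefore stays positive definite, and $\log\det\Psi$ changes by $O_P(qN/\omega^2)=O_P(q/m)$.

Since $q=o(m)$, \eqref{LR} becomes
\begin{equation}\label{LAN}
\log L_s=-s\tilde G-s^2/2+o_P(1).
\end{equation}

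\emph{Step 4: the limit.}
We have $\mathbb EL_{\pm1}\le1$, so \eqref{LAN} and Markov's inequality show that $\tilde G$ is tight. Every weak limit of $L_{-s}$ is then almost surely positive. By Le Cam's first lemma \citep[Lemma 6.4]{vdV}, $\mathbb P_0$ is contiguous with respect to $\mathbb P_{-s}$. Applying $\Phi_{-s}$ to both laws shows that $\mathbb P_s$ is contiguous with respect to $\mathbb P_0$. By the same lemma, every weak limit of $L_s$ has mean one. Any weak limit $G$ of $\tilde G$ thus satisfies $\mathbb Ee^{-sG}=e^{s^2/2}$ for all $s$, and is standard normal. \qed

\subsection{Proofs for Section~\ref{s4}}

\noindent{\bf Proof of Theorem~\ref{ell}.}
Take $d=1$ and $O=I$.

(i) Put $\nu=n_1-q$, so that $m=r$ and $N=\nu$. Define $A_0$, $B$ and $W_0$ by
\[
n_1\kappa S(Z)=\begin{pmatrix}A_0&A_0^{1/2}B\\B'A_0^{1/2}&B'B+W_0\end{pmatrix}.
\]
Up to a scalar factor, $\widehat S=X'X$ with $X=\left(\begin{smallmatrix}A_0^{1/2}D_1^{1/2}&B\\0&W_0^{1/2}\end{smallmatrix}\right)$. So \eqref{blocks} applies with $A=A_0^{1/2}D_1A_0$ and $W_0=O_2wO_2'$. Let stars denote the same quantities for $S^*$. Definition~\ref{reg} gives, in turn,
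\[
A_0=n_1I+o_P(\omega),\qquad B=B^*+o_P(\sqrt p),\qquad W_0=W_0^*+o_P(\omega),\qquad c=c^*+o_P(\omega).
\]
For the last relation, note that $c$ is the mean of the $w_j$ plus their variance divided by their mean. Hence (F1), condition (a) of Lemma~\ref{det} and the formula for $\tau_i$ in \eqref{V} carry over from the Wishart case. So does (b), since
\[
YW^jY'=\omega^{-j-2}BW_0(W_0-cI)^jB'
\]
with $\|B\|=O_P(\sqrt p)$, $\|W_0\|=O_P(n)$ and $\|W_0-cI\|=O_P(\omega)$. As $q$ is fixed, (b) with $j=1$ gives $\tr(\Omega YWY')=o_P(1)$.

For the moment use $n_1$ in place of $(n-1)/\sigma_1$ in \eqref{Q}. The last paragraph of the proof of Lemma~\ref{pivot} gives $G_q=G^\circ-\eta/2+o_P(1)$, where $G^\circ$ is computed from $W_0$ and does not depend on $D$. For $D=I$ this reads $G_q(Z)=G^\circ-q+o_P(1)$. The proof of \eqref{step} used only (F1), Lemma~\ref{det} and the formula for $\tau_i$, so $G_0(Z)=G_q(Z)+q+o_P(1)$. Together these prove (i) with the factor $n_1$. In particular, the two values of $T_k/\bar d_k^2$ in (i) differ by $O_P(1/n)$. Changing $n_1$ by $o(n)$ therefore changes $G_q-G_0(Z)$ by $o_P(1)$.

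(ii) Along subsequences with $p\to\infty$, the claim follows from (i), since $\eta$ is bounded and tends to zero exactly when $t_q\to\infty$. It remains to consider constant $p$. Passing to a subsequence, assume that $t_1,\dots,t_h\to\infty$ and that the other $t_i$ converge, where $0\le h\le q$.

Factor $\kappa D^{1/2}S(Z)D^{1/2}$ as above, with a first block of size $h$, and reverse the two factors. The resulting matrix has an off-diagonal block of order $O_P(n^{-1/2})$, and the gap between the spectra of its diagonal blocks is of larger order than $n^{-1/2}$. Its lower block, after subtracting $I$ and multiplying by $\sqrt{n_1}$, converges in law to $\Xi+D_0$. Here $\Xi$ is a GOE matrix of size $p-h$ and $D_0$ is constant. By Wielandt's inequality \citep{ET}, the $p-h$ smallest eigenvalues differ from those of the lower block by at most the squared norm of the off-diagonal block divided by the gap. This is $o_P(n^{-1/2})$. Hence
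\[
Q_q\to_dQ:=\tfrac12\,\mathrm{SS}_r(\Xi+D_0),
\]
where $\mathrm{SS}_r$ is the sum of squared deviations of the $r=p-q$ smallest eigenvalues from their mean.

If $h=q$, then $D_0=0$ and $Q\sim\chi^2_{f_q}$. Let $h<q$. We have $\mathrm{SS}_r\le\mathrm{SS}_{p-h}$. Equality requires the largest eigenvalue to equal the overall mean, so it holds only for multiples of $I$. By compactness of the unit sphere of traceless matrices, $\mathrm{SS}_r\le\theta\,\mathrm{SS}_{p-h}$ for some $\theta<1$. Thus $Q$ is at most $\theta$ times a noncentral chi-squared variable, and $\mathbb Ee^{Q/2}<\infty$. No chi-squared law has this property. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{ellcov}.}
By Theorem~\ref{ell}, it suffices to show that $G_0(Z)\to_dN(0,1)$ in case (ii) with $p\to\infty$. Put $k_{ij}=p(v_i'v_j)^2-1$. By \eqref{cov} and $\|\Gamma(a)\|=O_P(\sqrt{np})$, we have $\bar d_0=1+O_P(n^{-1/2})$ and
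\[
nT_0=\frac{\|\Gamma(a)\|_F^2}{np}+o_P(1)=\frac{p-1}n\sum_ia_i^2+\frac2n\sum_{i<j}a_ia_jk_{ij}+o_P(1).
\]
Since $p/\sqrt n\to0$, the first term is $\sigma_1(p+1)+o_P(1)$, and
\[
G_0(Z)=\frac1{n\sigma_1}\sum_{i<j}a_ia_jk_{ij}+o_P(1).
\]
The kernel $H_{12}=a_1a_2k_{12}$ is degenerate. By \citet[Theorem 1]{Hall}, the sum is asymptotically normal with mean zero and variance $n^2\mathbb EH_{12}^2/2$, provided that
\[
\mathbb E\{\mathbb E(H_{13}H_{23}\mid z_1,z_2)^2\}+n^{-1}\mathbb EH_{12}^4=o\big((\mathbb EH_{12}^2)^2\big).
\]
This holds because $\mathbb Ek_{12}^2=2(p-1)/(p+2)$, $\mathbb Ek_{12}^4\le C$, $\mathbb Ea_1^4\le C$ and $\mathbb E(k_{13}k_{23}\mid v_1,v_2)=2k_{12}/(p+2)$. Finally, $\mathbb EH_{12}^2/(2\sigma_1^2)\to1$. \qed

\end{document}
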